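# On the Hölder continuity of solution maps to convex generalized vector quasi-equilibrium problems: a Dini condition on the constraints, sharp for uniformly convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hölder stability theorem of Wangkeeree and Preechasilp requires the balance $\beta=\alpha_1\gamma_2$ between the order of monotonicity and the Hölder orders of the data. We give this theorem an exact first-order form. We then show that, for convex problems with a feasible region of dimension at least two, the balance makes the constraint map constant along feasible segments. We replace it by a Dini condition on higher-order Minkowski differences of the constraint sets, or of their polars. The setting is a reflexive Banach space, with bounded convex constraint sets and a convex scalarized bifunction that has a Lipschitz diagonal subdifferential and is strongly monotone of order two. If the constraints depend weakly enough on the state, the Dini condition gives existence, uniqueness and Hölder continuity of the solution. For uniformly convex sets of order $r\ge2$ the condition is $\int_0^1\omega(t)^{1/r}t^{-2}dt<\infty$, and it is also necessary. For every bounded family of convex sets in a Hilbert space that is closed under Minkowski averages, we determine the critical Hölder order.

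**Keywords:** generalized vector quasi-equilibrium problem; solution mapping; Hölder continuity; nonlinear scalarization; modulus of smoothness; uniformly convex set

## 1 Introduction

In a quasi-equilibrium problem the constraint set $K(x,\lambda)$ depends on the unknown $x$. A perturbation moves the solution, which in turn moves the constraint, and a stability theorem has to control this feedback.

Without feedback, Hölder estimates were obtained by Yen [1] for variational inequalities, and by Bianchi and Pini [2] and Ait Mansour and Riahi [3] for equilibrium problems. Anh and Khanh [4, 5] treated quasi-equilibrium problems. Li *et al.* [6] and Peng [7] considered set-valued solution maps, and Chen [8] used the Gerstewitz function. Wangkeeree and Preechasilp [9, Theorem 3.3] extended Chen's theorem to set-valued bifunctions $F$. They assume that solutions exist, that $K$ is $l_1\cdot\alpha_1$-Hölder in $x$, that $F$ is $m_2\cdot\gamma_2$-Hölder in its second argument and $h\cdot\beta$-strongly monotone, and that
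$$\beta=\alpha_1\gamma_2,\qquad h>2Lm_2l_1^{\gamma_2}.\tag{1}$$
Here $L$ is the Lipschitz constant of the scalarization. (The last exponent is printed as $\gamma_1$ in [9], but the proof uses $\gamma_2$.) If $K$ and $F$ are Hölder of orders $\alpha_2$ and $\gamma_1$ in the parameters, the solution is then unique and Hölder of orders $\alpha_2\gamma_2/\beta$ and $\gamma_1/\beta$. For ordinary strong monotonicity one has $\beta=2$, and (1) asks for a Hölder order above one.

A second line of work, due to Noor and Oettli [10], Nesterov and Scrimali [11] and Wachsmuth [12], does treat $\beta=2$. It assumes that the projection onto $K(x)$ is Lipschitz in $x$ with a small constant, the model case being translates of one set. Lipschitz dependence is also known for polyhedra [13, 14] and for smooth constraint systems under qualification conditions [15]. These results leave the following question.

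**Question** Which conditions on $K$, expressed through the Hausdorff distance, can replace (1) when $\beta=2$?

The answer depends on the shapes of the sets. Our results are as follows.

1. Theorem 3.1 is a first-order result in metric spaces. It recovers the uniqueness and the exponents of [9, Theorem 3.3], and its threshold is exact for Lipschitz constraint maps on normed spaces. Proposition 3.3 shows that for convex problems in dimension at least two, no hypothesis on $F$ gives uniqueness for all $K$ with a small Lipschitz constant.

2. Theorem 3.7 is the main result. It concerns convex problems with bounded constraint sets in reflexive spaces, with $\beta=2$ and a Lipschitz diagonal subdifferential. A higher-order Dini condition on $K$ or on its polar, with a small constant, replaces (1). Existence becomes a conclusion. Theorem 3.10 gives two variants. One allows multivalued solution maps in Hilbert spaces. The other needs only pseudomonotonicity, provided the sets are uniformly convex of order two and the subgradients stay away from zero.

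3. Theorem 3.11 proves necessity. For uniformly convex sets of order $r\geq 2$, and for their polars, the Dini condition is exact. In particular the Hölder order $\alpha_1$ is admissible if and only if $\alpha_1>r$. For an arbitrary bounded family in a Hilbert space that is closed under Minkowski averages, the theorem identifies the critical order.

Several tools are borrowed. The distance $D$ below is a form of the Pliś–Demyanov metric [16], which Balashov and Repovš [17] compared with the Hausdorff metric on uniformly convex sets. Freezing the constraint and applying a contraction principle follows [10, 11]. The passage from separate to mixed smoothness goes back to Bernstein (see [18]), and we carry it out with Marchaud's inequality. Our critical example is modelled on the classical function $su\log(s^2+u^2)$.

Section 2 fixes the definitions and tools. Section 3 contains the theorems and their proofs, and Section 4 gives two applications.

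## 2 Preliminaries

Let $X,\Lambda,M$ be metric spaces and $Y$ a normed space. Let $C\subset Y$ be a pointed closed convex cone, and fix $q\in\operatorname{int}C$. The function
$$\xi_q(z)=\min\{t\in\mathbb R:z\in tq-C\}$$
is monotone and sublinear, and $\xi_q(z)<0$ exactly when $z\in-\operatorname{int}C$. It is the support function of $C^q=\{y^*\in C^*:\langle y^*,q\rangle=1\}$, where $C^*$ is the dual cone, and its Lipschitz constant is $L=\sup_{C^q}\|y^*\|$; see [8, 9].

Let $K:X\times\Lambda\to2^X$ and $F:X\times X\times M\to2^Y$ have nonempty values. The problem (PGVQEP) is to find $x\in K(x,\lambda)$ such that
$$F(x,y,\mu)\subset Y\setminus(-\operatorname{int}C)\quad\text{for all }y\in K(x,\lambda).$$
Its solution set is $S_W(\lambda,\mu)$. Local statements follow by taking $\Lambda$ and $M$ to be neighborhoods of given parameters. We assume that
$$\psi(x,y,\mu)=\inf_{z\in F(x,y,\mu)}\xi_q(z)$$
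is finite. Then $x\in S_W(\lambda,\mu)$ if and only if $x\in K(x,\lambda)$ and $\psi(x,\cdot,\mu)\ge0$ on $K(x,\lambda)$ [9, Lemma 3.1]. The monotonicity condition of [9] is
$$h\,d^\beta(x,y)\le d(\psi(x,y,\mu),\mathbb R_+)+d(\psi(y,x,\mu),\mathbb R_+).\tag{2}$$

We write $H$ for the Hausdorff distance and $B_R$ for the closed ball of radius $R$ about $0$. For a real reflexive Banach space $Z$, let $\mathcal C(Z)$ be the set of its nonempty closed bounded convex subsets. For $A\in\mathcal C(Z)$, we denote the support function by $\sigma_A$, the normal cone by $N_A$, and the polar by $A^\circ=\{p:\sigma_A(p)\le1\}$. In a Hilbert space $P_A$ is the projection. Recall that $H(A,B)=\sup_{\|p\|\le1}|\sigma_A(p)-\sigma_B(p)|$, and put
$$D(A,B)=\operatorname{Lip}(\sigma_A-\sigma_B)\ \ge H(A,B).$$

**Lemma 2.1** *Let $A,B\in\mathcal C(Z)$.*

(a) *If $y'\in B$ and $p\in N_B(y')$, there is $y\in A$ with $p\in N_A(y)$ and $\|y-y'\|\le D(A,B)$.*

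(b) *If $Z$ is a Hilbert space, then $D(A,B)\le\sup_w\|P_Aw-P_Bw\|$.*

*Proof* (a) The face $\{y\in A:p\in N_A(y)\}=\partial\sigma_A(p)$ has the directional derivative $\sigma_A'(p;\cdot)$ as its support function. Since $|\sigma_A'(p;v)-\sigma_B'(p;v)|\le D(A,B)\|v\|$, the faces of $A$ and $B$ are at Hausdorff distance at most $D(A,B)$. Distances to them are attained by reflexivity.

(b) The function $e_A(w)=\max_{y\in A}(\langle w,y\rangle-\|y\|^2/2)$ has gradient $P_A$. Hence the supremum in (b) is a Lipschitz constant for $e_A-e_B$. Now use $e_A(tp)/t\to\sigma_A(p)$ as $t\to\infty$. □

**Definition 2.2** Let $k\ge1$ be an integer. A *$k$-modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t^k$ is nonincreasing. An $H$-continuous map $K$ from a convex subset of a normed space to $\mathcal C(Z)$ is *$l\cdot\omega$-Hölder continuous* if $H(K(x),K(x+v))\le l$ and
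$$H\Big(2^{1-k}\sum_{i\text{ even}}\tbinom ki K(x+iv),\ 2^{1-k}\sum_{i\text{ odd}}\tbinom ki K(x+iv)\Big)\le l\,\omega(\|v\|)\tag{3}$$
whenever $0<\|v\|\le1$ and the points involved lie in the domain. If $\omega(t)=t^\alpha$ and $k=\lceil\alpha\rceil$, we speak of *Hölder order $\alpha$*.

For $\alpha\le1$ this is the usual notion at distances up to one. The left side of (3) equals $2^{1-k}\sup_{\|p\|\le1}|\Delta_v^k\sigma_{K(x)}(p)|$, where $\Delta_v^k$ is the $k$th forward difference in $x$. Thus orders above one do not force $K$ to be constant.

**Definition 2.3** A *convex family* is a set $\mathcal K\subset\mathcal C(Z)$ whose members lie in a common ball and which contains $(1-t)A+tB$ whenever $A,B\in\mathcal K$ and $t\in[0,1]$. Its *shape modulus* is
$$\rho(\varepsilon)=\sup\{D(A,B):A,B\in\mathcal K,\ H(A,B)\le\varepsilon\}.$$
Its *critical order* is $r(\mathcal K)=\inf\{r>0:\rho(\varepsilon)=O(\varepsilon^{1/r})\text{ as }\varepsilon\to0\}$, with $\inf\emptyset=\infty$.

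**Example 2.4**

(i) Let $r\ge2$ and $a>0$. Call $A$ *uniformly convex of order $r$ with constant $a$* if
$$\langle p,x-y\rangle\ge a\|p\|\,\|x-y\|^r\quad\text{for all }x,y\in A,\ p\in N_A(x).\tag{4}$$
Such subsets of a fixed ball form a convex family, because faces add under Minkowski addition and $\|\cdot\|^r$ is convex.

Let $x_A,x_B$ be the maximizers of a unit functional $p$ on two members with $H(A,B)\le\varepsilon$. Choose $y\in A$ with $\|y-x_B\|\le\varepsilon$. Then $a\|x_A-y\|^r\le\langle p,x_A-y\rangle\le2\varepsilon$. Since $x_A$ and $x_B$ are the Gâteaux derivatives of the support functions at $p$, we get (compare [17])
$$\rho(\varepsilon)\le\varepsilon+(2\varepsilon/a)^{1/r}.$$

(ii) In a Hilbert space, consider the sets in a fixed ball whose support functions have $j$th derivatives bounded by a fixed constant along all great circles, where $j\ge2$. The Landau–Kolmogorov inequality gives $\rho(\varepsilon)=O(\varepsilon^{1-1/j})$. Since $\sigma_{A^\circ}$ is the gauge of $A$, this applies to the polars of bodies with uniformly $C^j$ gauges. Such bodies may have flat pieces.

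(iii) Consider the polytopes in a ball of $\mathbb R^n$ whose edge directions belong to a fixed finite set. Their support functions span a finite-dimensional space, so $\rho(\varepsilon)=O(\varepsilon)$.

(iv) For all compact convex subsets of the unit disc, $\rho(\varepsilon)\ge1$ for every $\varepsilon>0$. To see this, apply Lemma 2.1(a) to two distinct, nearly parallel diameters, with $p$ orthogonal to one of them.

We use three classical results.

**Lemma 2.5** (Marchaud; [19, Chapter 2, Theorem 8.1]) *For each $k\ge1$ there is $c_k$ such that every continuous $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$ satisfies*
$$|\varphi(t)|\le c_kt\Big(\|\varphi\|_\infty+\int_t^1\frac{\Omega_k(u)}{u^2}\,du\Big),\qquad0<t\le1,$$
*where $\Omega_k(u)=\sup\{|\Delta_v^k\varphi(s)|:0<v\le u,\ 0\le s\le1-kv\}$.*

The case $k=1$ follows directly from the monotonicity of $\Omega_1$.

**Lemma 2.6** ([20, 21]) *Let $\Phi$ be a set-valued self-map of a complete metric space with nonempty closed bounded values. If $H(\Phi(x),\Phi(x'))\le\vartheta d(x,x')$ with $\vartheta<1$, then $\operatorname{Fix}\Phi\ne\emptyset$ and $d(x,\operatorname{Fix}\Phi)\le d(x,\Phi(x))/(1-\vartheta)$ for all $x$.*

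**Lemma 2.7** ([22]) *Let $y_0\in A\in\mathcal C(Z)$ and $\sigma_A(p')-\langle p',y_0\rangle\le\varepsilon$. For each $\eta>0$ there are $y\in A$ and $p\in N_A(y)$ with $\|y-y_0\|\le\eta$ and $\|p-p'\|\le\varepsilon/\eta$.*

## 3 Main results

We begin by finding out how far first-order hypotheses reach. Let $E$ be the set of $x$ such that $x\in K(x,\lambda)$ for some $\lambda$. Put $U(x,\mu)=\{y:\psi(x,y,\mu)\ge0\}$ and
$$V(x,\mu;y,\mu')=\max\{d(y,U(x,\mu)),\,d(x,U(y,\mu'))\}.$$

**Theorem 3.1**

(a) *Let $b>l_1\geq 0$, $l_2,m\ge0$ and $\alpha_1,\alpha_2,\nu>0$. Suppose that, for $x,y\in E$ and all parameters,*
$$H(K(x,\lambda),K(y,\lambda'))\le l_1d^{\alpha_1}(x,y)+l_2d^{\alpha_2}(\lambda,\lambda'),$$
$$b\,d^{\alpha_1}(x,y)\le V(x,\mu;y,\mu')+m\,d^\nu(\mu,\mu').\tag{5}$$
*Then all $x\in S_W(\lambda,\mu)$ and $y\in S_W(\lambda',\mu')$ satisfy*
$$(b-l_1)d^{\alpha_1}(x,y)\le l_2d^{\alpha_2}(\lambda,\lambda')+m\,d^\nu(\mu,\mu').$$

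(b) *Let $X$ be normed. Suppose that $x\in U(x,\mu)$, $y\in U(y,\mu)$ and $V(x,\mu;y,\mu)<l\|x-y\|$. Then $x$ and $y$ are both solutions for some $l$-Lipschitz constraint map.*

*Proof* (a) We have $x\in K(x,\lambda)\subset U(x,\mu)$ and $y\in K(y,\lambda')\subset U(y,\mu')$. Hence $V\le H(K(x,\lambda),K(y,\lambda'))$, and (5) gives the claim.

(b) Choose $y'\in U(x,\mu)$ and $x'\in U(y,\mu)$ within $l\|x-y\|$ of $y$ and $x$, respectively. With $\tau(z)=\min\{1,\|z-x\|/\|y-x\|\}$, put
$$K(z)=\{x+\tau(z)(x'-x),\ y'+\tau(z)(y-y')\}.\tag{6}$$
This map is $l$-Lipschitz, with $K(x)=\{x,y'\}$ and $K(y)=\{x',y\}$. □

**Remark 3.2** The hypotheses of [9, Theorem 3.3] imply (5). The proof in [9] uses the Hölder continuity of $F(x,\cdot,\mu)$ on the values of $K$, so we take $X$ to be a set containing these values on which it holds. Then (2) and [9, Lemma 3.2] give
$$h\,d^{\alpha_1\gamma_2}(x,y)\le2Lm_2V^{\gamma_2}+Lm_1d^{\gamma_1}(\mu,\mu'),$$
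where $m_1$ is the Hölder constant of $F$ in $\mu$. So (5) holds with $\nu=\gamma_1/\gamma_2$, any $b<(h/(2Lm_2))^{1/\gamma_2}$ and a suitable $m$. By (1) we may take $b>l_1$. This recovers uniqueness and both exponents of [9].

For convex problems, even the weaker condition (5) is too much to ask.

**Proposition 3.3** *Let $X$ be normed and fix $\mu$. Suppose that $\psi(x,\cdot,\mu)$ is convex and $\psi(x,x,\mu)=0$ for all $x$ in a two-dimensional disc $O$.*

(a) *For every $l>0$ there is an $l$-Lipschitz constraint map, whose values are segments, for which the problem has two solutions.*

(b) *If (2) holds on $O$ with $h>0$, then $\beta>1$.*

*Proof* Let $\Pi$ be the linear plane parallel to $O$. For $x\in O$, choose a subgradient $g(x)\in\Pi^*$ of $v\mapsto\psi(x,x+v,\mu)$ at $0$, and a unit vector $e(x)\in\Pi$ in its kernel. By Baire's theorem, some set $\{x:\|g(x)\|\le n\}$ is somewhere dense in $O$.

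Given $\varepsilon>0$, split the unit circle of $\Pi$ into finitely many pieces of diameter at most $\varepsilon$. For one piece, the points with $\|g(x)\|\le n$ and $e(x)$ in that piece are dense in a subdisc. Among them we can find $x,y$ such that $0<s=\|y-x\|\le1$ and $(y-x)/s$ is within $2\varepsilon$ of both $e(x)$ and $e(y)$.

Put $y'=x+se(x)$ and $x'=y-se(y)$. Then $\|y'-y\|\le2\varepsilon s$ and $\|x'-x\|\le2\varepsilon s$. Moreover $[x,y']\subset U(x,\mu)$ and $[x',y]\subset U(y,\mu)$. Taking convex hulls in (6), with $2\varepsilon\le l$, proves (a).

Both $\psi(x,y,\mu)$ and $\psi(y,x,\mu)$ are at least $-2n\varepsilon s$. So (2) gives $hs^\beta\le4n\varepsilon s$. Choosing $4n\varepsilon<h$ proves (b). □

Suppose that the hypotheses of [9, Theorem 3.3] hold for such a problem and that $O\subset E$. Then $\gamma_2\le1$, since otherwise $\psi$ would vanish on $O\times O$. Hence $\alpha_1=\beta/\gamma_2>1$, and the closure of $K(\cdot,\lambda)$ is constant on every segment in $E$.

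We therefore turn to higher orders. From now on $X$ is a real reflexive Banach space.

**Lemma 3.4** *Let $\mathcal K$ be a convex family with shape modulus $\rho$, and let $\omega$ be a $k$-modulus such that*
$$\int_0^1\frac{\rho(\omega(t))}{t^2}\,dt<\infty.\tag{7}$$
*For $0\le l\le1$ put*
$$\kappa(l)=2^{k-1}c_k\Big(\rho(l)+\int_0^1\frac{\rho(l\omega(t))}{t^2}\,dt\Big).$$
*Then $\kappa(l)\to0$ as $l\to0$. Every $l\cdot\omega$-Hölder continuous map $K:B_{R+1}\to\mathcal K$ satisfies*
$$D(K(x),K(x'))\le\kappa(l)\|x-x'\|,\qquad x,x'\in B_R.\tag{8}$$

*Proof* Condition (7) forces $\rho(0+)=0$, so $\kappa(l)\to0$ by dominated convergence.

Fix $x\in B_R$, a unit vector $e$ and functionals $p,p'$. For $s\in[0,1]$ put
$$\varphi(s)=(\sigma_{K(x+se)}-\sigma_{K(x)})(p)-(\sigma_{K(x+se)}-\sigma_{K(x)})(p').$$
This function is continuous, $\varphi(0)=0$ and $|\varphi|\le\rho(l)\|p-p'\|$.

Let $A,B$ be the two sets in (3) with base point $x+se$ and step $ue$. The coefficients in each sum add up to one, so $A,B\in\mathcal K$. Support functions are Minkowski additive. Therefore
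$$|\Delta_u^k\varphi(s)|=2^{k-1}|(\sigma_A-\sigma_B)(p)-(\sigma_A-\sigma_B)(p')|\le2^{k-1}\rho(l\omega(u))\|p-p'\|.$$
Lemma 2.5 gives $|\varphi(t)|\le\kappa(l)\,t\,\|p-p'\|$. This is (8) for $\|x-x'\|\le1$. Subdividing the segment gives the general case. □

**Lemma 3.5** *Let $A,B\in\mathcal C(X)$ lie in $B_R$ and have $0$ as an interior point. Put $\delta=D(A^\circ,B^\circ)$. For $y'\in B$ and $p'\in N_B(y')$ there are $y\in A$ and $p\in N_A(y)$ with*
$$\|y-y'\|\le R^2\delta,\qquad\|p-p'\|\le R\|p'\|\delta.$$

*Proof* The gauges $j_A=\sigma_{A^\circ}$ and $j_B=\sigma_{B^\circ}$ satisfy $|j_A(y')-j_B(y')|\le R\delta$. If $p'=0$, take $p=0$ and $y=y'/\max\{1,j_A(y')\}$.

Otherwise put $t=\langle p',y'\rangle\in(0,R\|p'\|]$ and $n'=p'/t$. Then $n'\in B^\circ$, $j_B(y')=1$ and $y'\in N_{B^\circ}(n')$. Lemma 2.1(a), applied in $X^*$, gives $n\in A^\circ$ with $\|n-n'\|\le\delta$ and $\langle n,y'\rangle=j_A(y')$.

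Put $y=y'/j_A(y')\in A$ and $p=tn$. Since $\langle n,y\rangle=1$, we have $p\in N_A(y)$. Finally, $\|p-p'\|\le t\delta$ and $\|y-y'\|=\|y\|\,|1-j_A(y')|\le R^2\delta$. □

Our standing assumption on $F$ is the following.

**(H)** For $x\in B_R$ and $\mu\in M$, the function $\psi(x,\cdot,\mu)$ is convex and continuous on $X$ and vanishes at $x$. Its subdifferential at $x$, denoted $G(x,\mu)$, lies in the ball of radius $m_0$ of $X^*$.

For $A\in\mathcal C(X)$ with $A\subset B_R$, let $\Sigma(A,\mu)$ be the set of $x\in A$ such that $\psi(x,\cdot,\mu)\ge0$ on $A$. The optimality conditions of convex analysis give
$$\Sigma(A,\mu)=\{x\in A:0\in G(x,\mu)+N_A(x)\}=\{x\in A:\sigma_{G(x,\mu)}(y-x)\ge0\ \ \forall y\in A\}.$$
The last description shows that $\Sigma(A,\mu)$ is closed when $G(\cdot,\mu)$ is $H$-continuous. We call $\psi$ *pseudomonotone* if $\psi(x,y,\mu)\ge0$ implies $\psi(y,x,\mu)\le0$ for $x,y\in B_R$.

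**Lemma 3.6** *Assume (H), let $G(\cdot,\mu)$ be $H$-continuous, and let $A\in\mathcal C(X)$ lie in $B_R$.*

(a) *If $\psi$ is pseudomonotone, then $\Sigma(A,\mu)\ne\emptyset$.*

(b) *If (2) holds on $B_R$ with $\beta=2$ and $h>0$, then $\Sigma(A,\mu)$ is a singleton and*
$$d(y,\Sigma(A,\mu))\le h^{-1}\|g+p\|\quad\text{for all }y\in A,\ g\in G(y,\mu),\ p\in N_A(y).\tag{9}$$

*Proof* We omit $\mu$.

(a) This is the usual Minty argument. The sets $\{x\in A:\psi(y,x)\le0\}$, $y\in A$, are weakly compact. If $x$ is a convex combination of $y_1,\dots,y_n\in A$, convexity gives $\psi(x,y_i)\ge0$ for some $i$, and hence $\psi(y_i,x)\le0$. By Fan's KKM lemma [23], the sets have a common point $x$.

For $y\in A$ and $t\in(0,1]$, put $y_t=x+t(y-x)$ and take $g_t\in G(y_t)$. Then $\langle g_t,x-y_t\rangle\le\psi(y_t,x)\le0$, so $\langle g_t,y-x\rangle\ge0$. Letting $t\to0$ gives $\sigma_{G(x)}(y-x)\ge0$.

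(b) Condition (2) implies pseudomonotonicity, so there is $x\in\Sigma(A)$. Since $\psi(x,y)\ge0$, (2) yields
$$h\|y-x\|^2\le-\psi(y,x)\le\langle g,y-x\rangle\le\langle g+p,y-x\rangle.$$
This proves (9). Taking $y\in\Sigma(A)$ and $g+p=0$ proves uniqueness. □

**Theorem 3.7** *Let $X$ be a reflexive Banach space, let $K:B_{R+1}\times\Lambda\to\mathcal C(X)$ have its values in $B_R$, and let (H) hold. Let $\mathcal K$ be a convex family, $\omega$ a $k$-modulus, $l_1\in[0,1]$ and $\alpha_2,\gamma>0$. Assume the following.*

(i) *$H(K(x,\lambda),K(x,\lambda'))\le l_2d^{\alpha_2}(\lambda,\lambda')$ for $x\in B_R$, and one of these alternatives holds:*

- (i$_a$) *for every $\lambda$, the map $K(\cdot,\lambda)$ has values in $\mathcal K$ and is $l_1\cdot\omega$-Hölder continuous;*
- (i$_b$) *$0$ is interior to all values of $K$, and for every $\lambda$ the map $K(\cdot,\lambda)^\circ$ has values in $\mathcal K$ and is $l_1\cdot\omega$-Hölder continuous.*

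(ii) *$H(G(x,\mu),G(x,\mu'))\le m_1d^\gamma(\mu,\mu')$ for $x\in B_R$.*

(iii) *$H(G(x,\mu),G(x',\mu))\le m_2\|x-x'\|$ for $x,x'\in B_R$.*

(iv) *Condition (2) holds on $B_R$, for every $\mu$, with $\beta=2$ and $h>0$.*

(v) *The Dini condition (7) holds and $\vartheta:=b\,\kappa(l_1)<1$. Here $b=1+m_2/h$ in case (i$_a$), and $b=(1+m_2/h)R^2+m_0R/h$ in case (i$_b$).*

*Then (PGVQEP) has exactly one solution $x(\lambda,\mu)$ for each $(\lambda,\mu)$, and*
$$\|x(\lambda,\mu)-x(\lambda',\mu')\|\le\frac1{1-\vartheta}\Big(c\,l_2^{1/2}d^{\alpha_2/2}(\lambda,\lambda')+\frac{m_1}h\,d^\gamma(\mu,\mu')\Big),\tag{10}$$
*where $c=(1+m_2/h)(1+\sqrt{2R})+2m_0/h$.*

By Lemma 3.4, once (7) holds, the inequality $\vartheta<1$ holds for all sufficiently small $l_1$.

*Proof* There are three steps.

*Step 1: Comparison of two frozen problems.* Let $A,B$ be values of $K$ and let $y'\in\Sigma(B,\mu')$. Choose $p'\in N_B(y')$ with $-p'\in G(y',\mu')$, so that $\|p'\|\le m_0$.

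Let $y\in A$ and $p\in N_A(y)$ be arbitrary. By (ii) and (iii), some $g\in G(y,\mu)$ satisfies $\|g+p'\|\le m_2\|y-y'\|+m_1d^\gamma(\mu,\mu')$. Then (9) gives
$$d(y',\Sigma(A,\mu))\le\Big(1+\frac{m_2}h\Big)\|y-y'\|+\frac{\|p-p'\|}h+\frac{m_1}hd^\gamma(\mu,\mu').\tag{11}$$

*Step 2: Existence and uniqueness.* Define $\Phi(x)=\Sigma(K(x,\lambda),\mu)$ on $B_R$. Its values are nonempty closed subsets of $B_R$, and $\operatorname{Fix}\Phi=S_W(\lambda,\mu)$.

Apply (11) with $A=K(x,\lambda)$, $B=K(x',\lambda)$ and $\mu'=\mu$. In case (i$_a$), take $p=p'$ and choose $y$ by Lemma 2.1(a). In case (i$_b$), choose $(y,p)$ by Lemma 3.5. The right side of (11) is then at most $bD(A,B)$ or $bD(A^\circ,B^\circ)$, respectively. By Lemma 3.4 and symmetry,
$$H(\Phi(x),\Phi(x'))\le\vartheta\|x-x'\|.$$
Lemma 2.6 gives a solution. It is unique because $\Phi$ is single-valued by Lemma 3.6(b).

*Step 3: The Hölder estimate.* Let $y'\in S_W(\lambda',\mu')$. Put $A=K(y',\lambda)$, $B=K(y',\lambda')$ and $\varepsilon=H(A,B)\le2R$, and take $p'$ as in Step 1. Choose $y_0\in A$ with $\|y_0-y'\|\le\varepsilon$. Since $\sigma_B(p')=\langle p',y'\rangle$, we have $\sigma_A(p')-\langle p',y_0\rangle\le2m_0\varepsilon$.

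Lemma 2.7 provides $y\in A$ and $p\in N_A(y)$ with
$$\|y-y'\|\le\varepsilon+\sqrt\varepsilon,\qquad\|p-p'\|\le2m_0\sqrt\varepsilon.$$
(If $\varepsilon=0$, take $y=y'$ and $p=p'$.) By Lemma 2.6 and (11),
$$d(y',S_W(\lambda,\mu))\le\frac{d(y',\Sigma(A,\mu))}{1-\vartheta}\le\frac{c\sqrt\varepsilon+(m_1/h)d^\gamma(\mu,\mu')}{1-\vartheta}.$$
Since $\varepsilon\le l_2d^{\alpha_2}(\lambda,\lambda')$, this proves (10). □

**Remark 3.8**

(a) The exponent $\alpha_2/2$ is the value of the expression $\alpha_2\gamma_2/\beta$ of [9] at $\gamma_2=1$, $\beta=2$.

The exponent in $\mu$ can be compared in the same way. Suppose that $\psi(x,x+v,\mu)\le\sigma_{G(x,\mu)}(v)+m\|v\|^2$ for $\|v\|\le1$. If a change of $\mu$ changes these values of $\psi$ by at most $\varepsilon\le1$, then testing with $\|v\|=\sqrt\varepsilon$ shows that $G$ changes by at most $(m+1)\sqrt\varepsilon$. So uniform $\gamma_1$-Hölder continuity of $F$ in $\mu$ gives (ii) locally with $\gamma=\gamma_1/2$.

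(b) Condition (7) enters only through (8). If $\rho(\varepsilon)\le c'\varepsilon$, as in Example 2.4(iii), the theorem therefore also holds for $\omega(t)=t$ and $k=1$, with $\kappa(l)=c'l$.

(c) The value $\beta=2$ cannot be replaced by an arbitrary $\beta$. In $\mathbb R^2$, with $R=2$ and small $\theta>0$, take
$$F(x,y)=\{x_1^3(y_1-x_1)+x_2(y_2-x_2)\},\qquad K(x)=\{(t,\theta t-2\theta x_1):|t|\le1\}.$$
Then (2) holds with $\beta=4$, and $K$ is a slow affine translation of one segment. The points $(t,-\theta t)$ with $t=0,\pm\theta$ are all solutions.

Two other hypotheses can take the place of (iv).

**Definition 3.9** We consider the following conditions, required for every $\mu$.

(A) $X$ is a Hilbert space, $h>0$, and for $x,x'\in B_R$ and $g\in G(x,\mu)$ there is $g'\in G(x',\mu)$ with
$$\|g-g'\|\le m_2\|x-x'\|,\qquad\langle g-g',x-x'\rangle\ge h\|x-x'\|^2.$$

(B) $\psi$ is pseudomonotone, the values of $K$ satisfy (4) with $r=2$ and a common $a$, and $d(0,G(x,\mu))\ge g_0>0$ on $B_R$. In this case we put $h=ag_0/2$.

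Condition (A) is a variant of the relaxed one-sided Lipschitz condition; see [24]. The pseudomonotonicity in (B) follows from (2) with any positive constant and any order $\beta$.

**Theorem 3.10** *Theorem 3.7 remains true with (B) in place of (iv). With (A) in place of (iv), all sets $S_W(\lambda,\mu)$ are nonempty, and the right side of (10) bounds $H(S_W(\lambda,\mu),S_W(\lambda',\mu'))$.*

*Proof* Condition (iv) was used only through Lemma 3.6(b), and single-valuedness was used only for uniqueness. So it suffices to prove that $\Sigma(A,\mu)$ is nonempty and satisfies (9) for each value $A$ of $K$, and that it is a singleton under (B). Fix $y,g,p$ as in (9).

Assume (B). By Lemma 3.6(a) there is $x\in\Sigma(A,\mu)$. Put $s=\|y-x\|$. There is a nonzero normal at $x$, so (4) gives $as\le1$. Pseudomonotonicity gives $\langle g,y-x\rangle\ge-\psi(y,x,\mu)\ge0$. Hence
$$a\|p\|s^2\le\langle p,y-x\rangle\le\|g+p\|s.$$
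It follows that $ag_0s\le as\|p\|+as\|g+p\|\le2\|g+p\|$. This gives both (9) and uniqueness.

Assume (A). Let $\tau>0$ be so small that $\theta=(1-2\tau h+\tau^2m_2^2)^{1/2}<1$. Starting from $(y^0,g^0)=(y,g)$, put $y^{j+1}=P_A(y^j-\tau g^j)$, and choose $g^{j+1}\in G(y^{j+1},\mu)$ from $g^j$ by (A). Since $y=P_A(y+\tau p)$ and $P_A$ is nonexpansive,
$$\|y^1-y^0\|\le\tau\|g+p\|,\qquad\|y^{j+2}-y^{j+1}\|\le\theta\|y^{j+1}-y^j\|.$$
Both sequences are therefore Cauchy. Their limits satisfy $\bar g\in G(\bar y,\mu)$ and $\bar y=P_A(\bar y-\tau\bar g)$, so $\bar y\in\Sigma(A,\mu)$. Also $\|y-\bar y\|\le\tau\|g+p\|/(1-\theta)$. Since $\tau/(1-\theta)\to1/h$ as $\tau\to0$, (9) follows. □

We now prove necessity. It is enough to use the *projection problem* in a Hilbert space:
$$Y=\mathbb R,\qquad C=\mathbb R_+,\qquad q=1,\qquad F(x,y)=\{\langle x-w,y-x\rangle\}.$$
It satisfies (H) and (ii)–(iv) with $h=m_2=1$. Its solutions are the points $x=P_{K(x,\lambda)}w$.

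We say that *stability fails* for $(\mathcal K,\omega)$ if, for every $l_1\in(0,1]$, there is a projection problem with $\Lambda=\mathbb R$ such that:

- condition (i) holds with $\alpha_2=1$;
- $S_W(0)$ has at least two points;
- $S_W$ is not lower semicontinuous at some $\lambda$.

**Theorem 3.11** *Let $\omega$ be a $k$-modulus.*

(a) *Let $\mathcal K$ be any convex family in a Hilbert space. If $\sup_{0<t\le1}\rho(\omega(t))/t=\infty$, then stability fails under (i$_a$).*

(b) *For each $r\ge2$ there is $a_r>0$ with the following property. Let $\mathcal K$ consist of the compact convex subsets of $B_2\subset\mathbb R^2$ that satisfy (4) with $a=a_r$. If*
$$\int_0^1\omega(t)^{1/r}t^{-2}\,dt=\infty,$$
*then stability fails under (i$_a$) and also under (i$_b$), with the fixed data $R=2$ and $w=(0,2)$.*

*Proof* All examples have the form $K(x,\lambda)=K_0(\langle e,x\rangle-\lambda)$, where $e$ is a unit vector and $K_0$ is $H$-Lipschitz on $\mathbb R$. The map $y(s)=P_{K_0(s)}w$ is continuous. With $\ell(s)=\langle e,y(s)\rangle-s$, we have
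$$S_W(\lambda)=\{y(s):\ell(s)=\lambda\}.$$

It suffices to find two zeros of $\ell$. They give two distinct solutions at $\lambda=0$, and between them $\ell$ has a local extremum $s_*$. Suppose it is a maximum; the other case is symmetric. If $\lambda_n>\ell(s_*)$, $\lambda_n\to\ell(s_*)$ and $x_n\in S_W(\lambda_n)$ converged to $y(s_*)$, then $s_n=\langle e,x_n\rangle-\lambda_n$ would converge to $s_*$ with $\ell(s_n)>\ell(s_*)$. This is impossible, so lower semicontinuity fails.

(a) Put $l=l_1\pi^{-k}$. Choose $t\in(0,1]$ and $A,A'\in\mathcal K$ with $H(A,A')\le\omega(t)$ and $lD(A,A')>t$. The set $B=(1-l)A+lA'$ satisfies $H(A,B)\le l\omega(t)$ and $D(A,B)>t$. By Lemma 2.1(b), there is $w$ with $\delta=\|P_Bw-P_Aw\|>t$. Put
$$e=\frac{P_Bw-P_Aw}\delta,\qquad s_0=\langle e,P_Aw\rangle,\qquad\tau(s)=\frac12\Big(1-\cos\frac{\pi(s-s_0)}\delta\Big),$$
and $K_0(s)=(1-\tau(s))A+\tau(s)B$. Then $\ell(s_0)=\ell(s_0+\delta)=0$. Also $H(A,B)\le l_1$, and for $0<u\le1$,
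$$H(A,B)\,|\Delta_u^k\tau(s)|\le l\,\omega(t)\,\pi^k\min\{1,(u/t)^k\}\le l_1\omega(u).$$
Thus (i$_a$) holds.

(b) We construct the sets through their support functions. Assume $k\ge2$; the case $k=1$ is treated in Step 2.

*Step 1: The perturbation.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Put $\chi(u)=u\zeta(u)$, $r'=r/(r-1)$, $t_j=2^{-j}$ and $\delta_j=\omega(t_j)^{1/r'}$. The divergence of the integral implies that
$$\varepsilon=2\Big(\sum_{j=0}^J\frac{\omega(t_j)^{1/r}}{t_j}\Big)^{-1}\longrightarrow0\quad\text{as }J\to\infty.$$
Define
$$g(s,u)=\varepsilon\sum_{j=0}^J\omega(t_j)\,\chi(s/t_j)\,\chi(u/\delta_j).$$
Then
$$g(s,u)=2su\quad\text{for }|s|\le t_J/2,\ |u|\le\delta_J/2.\tag{12}$$
We also have
$$\sum_j|\chi(s/t_j)|\le\sum_{t_j>|s|}|s|/t_j\le2.\tag{13}$$
Hence $|g|\le2\varepsilon$. Only terms with $\delta_j>|u|$ contribute to $g_{uu}$, and $r'\le2$. Therefore
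$$|g_{uu}(s,u)|\le2\varepsilon\|\chi''\|_\infty|u|^{r'-2},\qquad u\neq0.\tag{14}$$

*Step 2: Smoothness in $s$.* We claim that $|\Delta_t^kg(\cdot,u)|\le c'\varepsilon\omega(t)$ for $0<t\le1$, where $c'$ depends only on $k$ and $\zeta$.

If $t_j\le4kt$, then $\omega(t_j)\le(4k)^k\omega(t)$. By (13), these terms together contribute at most $2^{k+1}(4k)^k\varepsilon\omega(t)$.

A term with $t_j>4kt$ contributes at most
$$\varepsilon\,\omega(t_j)(t/t_j)^k\|\chi^{(k)}\|_\infty\le\varepsilon\|\chi^{(k)}\|_\infty\,\omega(t).$$
Since $\chi^{(k)}$ is supported in $\frac12\le|\cdot|\le1$, its contribution at $s$ vanishes unless $t_j/4<|s|<5t_j/4$. This occurs for at most three indices, and the claim follows.

If $k=1$, we carry out the whole construction with $t^2$ in place of $\omega(t)$. The sum defining $\varepsilon$ still diverges, and $|g_s|\le2\varepsilon\|\chi'\|_\infty$. Every $1$-modulus satisfies $\omega(t)\ge t$, so the claim holds for the original $\omega$.

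*Step 3: The convex sets.* Let $Q$ be the unit ball of the $\ell^r$ norm on $\mathbb R^2$. For $p_2>0$ we have $\sigma_Q(p)=p_2f(p_1/p_2)$, where $f(u)=(1+|u|^{r'})^{1/r'}$. The derivative $f'$ is locally absolutely continuous, $f'(0)=0$, and
$$f''(u)\ge\tfrac14(r'-1)|u|^{r'-2},\qquad0<|u|\le1.$$
Using (14), fix $J$ so large that $|g_{uu}|\le f''/2$ and $\max\{c',8\}\varepsilon\le l_1$.

For $0<\eta\le\min\{t_J,\delta_J\}/2$, let $v$ equal $f-1$ on $[-\eta,\eta]$ and continue it by its tangent lines. On $[-1,1]$, both $|v|$ and $|v'|$ are at most $f'(\eta)$. Fix $\eta$ so small that $|v\zeta|\le\frac14$ everywhere and $|(v\zeta)''|\le f''/2$ for $|u|>\eta$. Put
$$\Gamma(s,u)=g(s,u)-v(u)\zeta(u).$$
For $0<|u|<\eta$ we have $g_{uu}=0$ and $\Gamma_{uu}=-f''$. Thus $|\Gamma_{uu}|\le f''$ almost everywhere, and both functions $f\pm\Gamma(s,\cdot)$ are convex. Define
$$\sigma_s^\pm(p)=\begin{cases}\sigma_Q(p)\pm p_2\Gamma(s,p_1/p_2),&p_2>0,\\ \sigma_Q(p),&p_2\le0.\end{cases}$$
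These functions are continuous and positively homogeneous. They are convex on $\{p_2>0\}$, being perspectives of convex functions, and they equal $\sigma_Q$ on $\{p_2<|p_1|\}$. So they are convex on every line that misses $0$, and by continuity on every line. Hence they are the support functions of compact convex sets $Q^\pm(s)$ with
$$Q^+(s)+Q^-(s)=2Q.$$
Since $|\Gamma|\le\frac12$, we have $B_{1/2}\subset Q^+(s)\subset B_2$.

By Clarkson's inequality, $2Q$ satisfies (4) with some $a_r>0$. A Minkowski summand inherits (4) with the same constant: add to both $x$ and $y$ a maximizer of $p$ on the other summand. Therefore $Q^+(s)\in\mathcal K$.

By Step 2 and $|g|\le2\varepsilon$, the map $Q^+$ is $l_1\cdot\omega$-Hölder continuous. It is also Lipschitz, since $g_s$ is bounded. The inclusions between balls show that its polar is Lipschitz and lies in $B_2$.

*Step 4: Two solutions.* Let $0\le s<\eta/2$. By (12),
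$$\sigma_s^+(p)=2sp_1+p_2\quad\text{on the cone }|p_1|\le\eta p_2.$$

For (i$_a$), take $K_0=Q^+$ and $e=(1,0)$. The vector $w-(2s,1)=(-2s,1)$ is interior to the cone, where $\sigma_s^+$ has gradient $(2s,1)$. So $y(s)=(2s,1)$ and $\ell(s)=s$.

For (i$_b$), take $K_0(s)=Q^+(s)^\circ=\{\sigma_s^+\le1\}$ and $e=(-1,0)$. The point
$$w-\frac{(2s,1)}{1+4s^2}=\frac{(-2s,\,1+8s^2)}{1+4s^2}$$
is interior to the cone. There $\sigma_s^+$ has value $1$ and gradient $(2s,1)$. Hence this point is $y(s)$, and $\ell(s)=2s/(1+4s^2)-s$.

In both cases $\ell(0)=0$, $\ell(s)>0$ for small $s>0$, and $\ell(s)\to-\infty$ as $s\to\infty$. So $\ell$ has a second zero. □

Combining Theorems 3.7 and 3.11 with Example 2.4 answers the question of Section 1. Call $\omega$ *admissible* for a class of families if, for each family in the class, (H) and (i)–(iv) imply unique solvability and Hölder continuity once $l_1$ is small enough in terms of $\mathcal K,\omega,R,h,m_0,m_2$.

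**Corollary 3.12**

(a) *For the class of families in Example 2.4(i) with a given order $r\ge2$, and under either (i$_a$) or (i$_b$), a modulus $\omega$ is admissible if and only if $\int_0^1\omega(t)^{1/r}t^{-2}dt<\infty$. In particular, the Hölder order $\alpha_1$ is admissible if and only if $\alpha_1>r$.*

(b) *For any single convex family $\mathcal K$ in a Hilbert space, under (i$_a$), every order $\alpha_1>r(\mathcal K)$ is admissible and no order $\alpha_1<r(\mathcal K)$ is admissible.*

(c) *For the family of all compact convex subsets of the unit disc, no modulus is admissible under (i$_a$).*

Thus the order $\alpha_1=2$ suggested by (1) is not enough even for uniformly convex sets of order two. For these sets, a modulus comparable to $t^2(\log(e/t))^{-\nu}$ is admissible exactly when $\nu>2$.

## 4 Applications

In this section $X$ is a Hilbert space. Let $T(x,\mu):X\to Y$ be linear operators, uniformly bounded on $B_R\times M$, such that for $x,x'\in B_R$ and some $h>0$,
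$$\|T(x,\mu)-T(x',\mu')\|\le m\|x-x'\|+m'd^\gamma(\mu,\mu'),\tag{15}$$
$$(T(x,\mu)-T(x',\mu))(x-x')\in h\|x-x'\|^2q+C.\tag{16}$$
Put $m_0=L\sup\|T\|$, $m_1=Lm'$ and $m_2=Lm$. Let $K$ be as in Theorem 3.7 and satisfy (i) and (v) with these constants.

For example, the conditions on the dependence on $x$ hold if the values satisfy (4) with $r=2$ and the functions $x\mapsto\sigma_{K(x,\lambda)}(p)$, $\|p\|=1$, have uniformly small first and third derivatives. In that case $\omega(t)=t^3$ and $\kappa(l)=O(\sqrt l)$. No mixed derivative in $(x,p)$ is assumed.

### 4.1 Quasi-variational inequalities

Let $W\subset Y$ be convex, with $0\in W$ and $W\cap(-\operatorname{int}C)=\emptyset$. We look for $x\in K(x,\lambda)$ such that
$$T(x,\mu)(y-x)+W\subset Y\setminus(-\operatorname{int}C)\quad\text{for all }y\in K(x,\lambda).$$
The choice $W=\{0\}$ gives the weak vector quasi-variational inequality.

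**Corollary 4.1** *The solution sets of this problem are nonempty, and their Hausdorff distance is bounded by the right side of (10).*

*Proof* The function $\phi(z)=\inf_{w\in W}\xi_q(z+w)$ is convex and Lipschitz, with $\phi(0)=0$ and $\phi\le\xi_q$. Hence $\partial\phi(0)\subset C^q$. Since $\psi(x,y,\mu)=\phi(T(x,\mu)(y-x))$, the chain rule gives $G(x,\mu)=T(x,\mu)^*\partial\phi(0)$, and (H) holds.

Pair the elements of $G$ that come from the same $y^*\in\partial\phi(0)$. Then (15) and (16) give (ii), (iii) and (A). Theorem 3.10 applies. □

### 4.2 Quasi-optimization problems

Let $f(\cdot,\mu):X\to Y$ be $C$-convex and Fréchet differentiable, with derivative $T(\cdot,\mu)$ as above. We look for $x\in K(x,\lambda)$ that is weakly efficient for $f(\cdot,\mu)$ on $K(x,\lambda)$.

**Corollary 4.2** *The sets of such points are nonempty, and their Hausdorff distance is bounded by the right side of (10).*

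*Proof* Take $F(x,y,\mu)=\{f(y,\mu)-f(x,\mu)\}$. Since $\xi_q$ is convex, monotone and Lipschitz, $\psi(x,\cdot,\mu)$ is convex and continuous. Its directional derivative at $x$ is $v\mapsto\xi_q(T(x,\mu)v)$, so $G(x,\mu)=T(x,\mu)^*C^q$. We conclude as in Corollary 4.1. □

## 5 Conclusions

For convex quasi-equilibrium problems in dimension at least two, a small Hausdorff–Lipschitz constant does not by itself control the feedback of the constraint. Under (H) and (ii)–(iv), higher-order regularity with a small constant does, provided it satisfies the Dini condition (7) determined by the shapes of the sets.

The condition is exact for uniformly convex sets of power order and for their polars. For a general convex family in a Hilbert space we have determined the critical order, but a gap remains between (7) and the necessary condition $\sup_t\rho(\omega(t))/t<\infty$. We do not claim that the numerical bound on $l_1$ in (v) is optimal. Nonconvex problems in metric spaces are covered only by Theorem 3.1.
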